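# Breaking the Curse of Horizon in Off-Policy Evaluation without Observing the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by applications in which the logged observations are not Markov states, we study off-policy evaluation in nonstationary episodic Markov decision processes whose states are hidden and whose dynamics may differ between episodes. Importance sampling remains valid here, but its variance is exponential in the horizon $H$. Marginalized importance sampling removes this dependence by using the observed states. We show that the states need not be observed. Suppose that the logging policy has pushforward coverage, and that the target policy changes each transition probability by at most a constant factor. Then a damped polynomial in the importance ratios estimates the average reward to any fixed accuracy from polynomially many episodes. It needs no function class, mixing, stationarity or observability condition. The minimax number of episodes $n^*$ for accuracy $\varepsilon$ satisfies

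$$\log n^*\asymp \log(1/\varepsilon)\cdot\log\Big(2+\frac{H}{\log(1/\varepsilon)}\Big).$$

The lower bound holds with four hidden states, and also when the states are observed but numerous. Dropping either assumption restores the exponential dependence on $H$. The main tool is a bound on complex perturbations of time-inhomogeneous Markov chains that is uniform in the horizon.

## 1 Introduction

*Off-policy evaluation* (OPE) asks for the value of a target policy $\pi$, given episodes logged under another policy $\mu$. It precedes deployment in areas such as recommendation and mobile health. In these areas episodes are long, and the variables that carry the effect of past actions, such as habit or fatigue, are rarely recorded.

Importance sampling (IS) needs only the logged action probabilities [Precup et al., 2000], so it is valid whatever is hidden. Its variance, however, is exponential in $H$. This is the *curse of horizon* [Liu et al., 2018]. Xie, Ma and Wang [2019] obtained a polynomial bound with marginalized importance sampling (MIS), which replaces the product of action ratios by an estimated ratio of state marginals. They attribute the gain to state observability, and they extend MIS to environments in which the state is seen only at checkpoints. Their model has two distinct features: there is a Markov state that the logging policy covers well, and this state is observed. We ask how much can be done with the first feature alone.

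Later work keeps the second feature or substitutes for it. With observed states, efficient estimators are known [Yin and Wang, 2020; Kallus and Uehara, 2020], and large state spaces are handled through realizable function classes [Xie and Jiang, 2021; Li and Jiang, 2026]. With hidden states, Hu and Wager [2023] assume that the state is forgotten, and their sample complexity is exponential in the mixing time. Uehara et al. [2023] and Zhang and Jiang [2024] assume that histories and futures reveal the state. Sekhari et al. [2021] use time-invariant low-rank dynamics. First-order estimators [Farias et al., 2022; Johari et al., 2026] have a bias that does not vanish, and the bound of Johari et al. on it grows like $H^2$ without mixing. Tang et al. [2020] expand the value to all orders, and prove convergence for policies whose distance is of the order of the inverse effective horizon.

We show that coverage together with two-sided overlap gives a sample complexity of $H^{O(\log(1/\varepsilon))}$, using only the ratios and the rewards. The hidden state space is arbitrary, and each episode may come from its own nonstationary MDP. To our knowledge, no subexponential bound was known in this setting, even for a fixed number of hidden states. We prove that the rate is optimal, determine how its exponent scales with coverage and overlap, and show that both assumptions are needed.

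Our proof builds on two ideas from other fields. The first is the pairwise-difference potential that Braverman et al. [2014] introduced for regular branching programs, which also underlies the Fourier bounds of Reingold et al. [2013] and Lee et al. [2022]. Those results concern finite chains with uniform marginals, and we extend the potential to general state spaces. The second is analytic continuation by truncating a composed power series, as in Barvinok [2016].

Section 2 states the problem and Section 3 defines the estimator. Section 4 gives the results and outlines their proof, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem formulation

**Symbols and notations.** An MDP has horizon $H$ and standard Borel state and action spaces, which may depend on the step. It starts from $s_1\sim d_1$. At step $t$ an action $a_t$ is drawn from a policy given $s_t$, and then $(r_t,s_{t+1})\sim T_t(\cdot|s_t,a_t)$. We write $P_t^\mu(\cdot|s)$ for the law of $s_{t+1}$ given $s_t=s$ under $\mu$, and $d_t^\mu$ for the law of $s_t$. The same notation applies to $\pi$. For a function $g$ we write $dg=\int g(s)\,d(\mathrm ds)$ and $Pg(s)=\int g(s')P(\mathrm ds'|s)$.

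We assume that $\pi_t(\cdot|s)$ has a density with respect to $\mu_t(\cdot|s)$, and set

$$\rho_t=\frac{\mathrm d\pi_t(\cdot|s_t)}{\mathrm d\mu_t(\cdot|s_t)}(a_t),\qquad \xi_t=\rho_t-1 .$$

For $z\in\mathbb C$, define

$$P_t^z=(1-z)P_t^\mu+zP_t^\pi,\qquad d_t^z=d_1P_1^z\cdots P_{t-1}^z .$$

When $z=x\in[0,1]$, these are the kernels and marginals of the policy $\mu_x=(1-x)\mu+x\pi$, which mixes the two policies at every step.

**Problem setup.** An *instance* is an unknown population of triples (MDP, $\mu$, $\pi$). Each of $n$ independent episodes draws a triple from the population and runs $\mu$. A single MDP is a special case. We observe $(a_t,\rho_t,r_t)_{t\le H}$, but neither the states nor the triple. The goal is to estimate

$$v^\pi=\frac1H\,\mathbb E_\pi\sum_{t=1}^H r_t,$$

where the expectation also averages over the population. *Accuracy $\varepsilon$* means root mean squared error at most $\varepsilon$, and we write $\ell=\log(1/\varepsilon)$.

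The model includes partially observable MDPs with memoryless policies, since the observation can be treated as part of the action. It also allows the dynamics and policies to depend on an arbitrary exogenous process, since conditioning on that process selects a member of the population.

**Assumptions.** Every member of the population satisfies the following for all $t$ and $s$, with constants $B\ge1$, $\tau>1$ and $\chi>0$.

- **A1.** $r_t\in[0,1]$ and $\mathbb E_\mu[\xi_t^2\,|\,s_t=s]\le\chi^2$.
- **A2.** Pushforward coverage: $P_t^\mu(\cdot|s)\le B\,d_{t+1}^\mu$.
- **A3.** Two-sided overlap: $\tau^{-1}P_t^\mu(\cdot|s)\le P_t^\pi(\cdot|s)\le\tau P_t^\mu(\cdot|s)$.

Assumption A2 is the condition on transitions of Xie and Jiang [2021], imposed only on the logging policy. It holds with $B=1/d_m$ under the tabular condition $d_t^\mu(s)\ge d_m$ of Xie et al. [2019]. It does not imply mixing: the state may stay frozen for the whole episode.

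Assumption A3 holds whenever $\rho_t\in[1/\tau,\tau]$, as is the case for all the policy pairs in the experiments of Xie et al. It also holds for deterministic target policies, provided that changing the action changes each transition probability by a factor of at most $\tau$.

We let $B_*$ be the smallest constant such that $P_t^x(\cdot|s)\le B_*d_{t+1}^x$ for all $x\in[0,1]$, all $t$ and $s$, and all members of the population. We will prove that $B_*$ is bounded in terms of $B$ and $\tau$.

## 3 Damped Importance Sampling Estimators for OPE

Let $e_{k,t}$ be the elementary symmetric polynomial of degree $k$ in $\xi_1,\dots,\xi_{t-1}$. It is computed by

$$e_{0,t}=1,\qquad e_{k,1}=0,\qquad e_{k,t+1}=e_{k,t}+\xi_t\,e_{k-1,t}\qquad(k\ge1).\tag{3.1}$$

The IS weight is $\prod_{j<t}\rho_j=\sum_k e_{k,t}$, and its exponential variance comes from the terms of high degree. Discarding those terms amounts to truncating a Taylor series, which need not be accurate at $\pi$. We damp them gradually instead.

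Fix $\kappa>0$ and an integer $K\ge1$. Let $U_1,U_2,\dots$ be independent with $\mathbb P(U_i=j)=(1-e^{-\kappa})^j/(j\kappa)$ for $j\ge1$, and define the deterministic coefficients

$$c_0=1,\qquad c_k=\mathbb P(U_1+\dots+U_k\le K).$$

The *damped importance sampling* (DIS) estimator is

$$\widehat v^{\,\pi}_{\rm DIS}=\frac1{nH}\sum_{i=1}^n\sum_{t=1}^H W_t^{(i)}\rho_t^{(i)}r_t^{(i)},\qquad W_t=\sum_{k=0}^K c_k\,e_{k,t}.\tag{3.2}$$

It takes $O(HK)$ operations per episode, and it tends to step-wise IS as $K\to\infty$. The weight $W_t$ takes the place of the estimated marginal ratio in MIS. It is not close to that ratio pointwise, but we show that it has nearly the same expectation against every bounded function of the hidden state.

## 4 Theoretical Analysis of the DIS Estimator

We begin with an example in which memory is long and yet a weight of low degree suffices.

**Example 1 (A hidden habit).** Let $s_1$ be uniform on $\{0,1\}$, let $r_t=s_t$, and let the actions be $\pm1$. At each step, with probability $1/H$, the state is overwritten by $\mathbf 1\{a_t=1\}$. Take $\mu(1)=1/2$ and $\pi(1)=3/4$, so that $B=\tau=2$. Reweighting only the last $o(H)$ steps leaves a constant bias, while a product of $L$ ratios has second moment $(5/4)^L$. However, $d_t^z(\{1\})=\frac12+\frac z4\big(1-(1-1/H)^{t-1}\big)$ is linear in $z$. The weight $1+e_{1,t}$ is therefore unbiased, and its variance is $O(H)$.

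Our main theorem says that, up to a small bias, weights of low degree suffice for every instance.

**Theorem 4.1.** *Assume A1–A3. Let $\kappa\ge128B_*(\tau-1)$ and $\Lambda=2(e^\kappa-1)$. For all $n,H,K\ge1$,*

$$\mathbb E\big[(\widehat v^{\,\pi}_{\rm DIS}-v^\pi)^2\big]\le \Lambda^2\Big(1+\frac1\Lambda\Big)^{-2K}+\frac{(1+\chi^2)(K+1)}{n}\Big(e+\frac{eH\chi^2}{K}\Big)^K .$$

*Moreover, $B_*\le\tau^2B^m$ with $m=4\tau^3B\log(2\tau^2)$. If $B(\tau-1)\le1/128$, then $B_*\le3B$.*

**Corollary 1.** *There is $C=C(B,\tau,\chi)$ such that, for every $H$ and every $\varepsilon\le1/2$, DIS attains accuracy $\varepsilon$ once $n\ge(2+H/\ell)^{C\ell}$.*

The first term in Theorem 4.1 bounds the squared bias, and it does not involve $H$. We now discuss the sharpness and the consequences of this bound.

**Optimality.** Let $n^*(\varepsilon,H)$ be the smallest $n$ for which some estimator has accuracy $\varepsilon$ on every instance satisfying A1–A3.

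**Theorem 4.2.** *Fix $B\ge8$, $\tau>1$ and $\chi>0$. There are $c,C,\varepsilon_0>0$, depending only on these constants, such that for all $H\ge1$ and $\varepsilon\le\varepsilon_0$,*

$$c\,\ell\log(2+H/\ell)\le\log n^*(\varepsilon,H)\le C\,\ell\log(2+H/\ell).$$

*The same bounds hold for single MDPs with four hidden states. They also hold for single MDPs with observed states, when the finite state space may be arbitrarily large.*

Thus the complexity is polynomial in $H$ at each fixed accuracy, but no estimator is polynomial in $H$ and $1/\varepsilon$ jointly. The fully polynomial rate of MIS relies on the states being both observed and few.

**Dependence on coverage and overlap.** If $B(\tau-1)\le1/128$, we may take $\kappa=3$, and the degree $K$ is a universal constant times $\ell$. This gives a trust region for policy updates whose size is independent of the horizon. By comparison, the worst-case variance of IS is polynomial only when $\chi^2=O(H^{-1}\log H)$.

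For larger changes of policy, the degree grows exponentially in $B_*(\tau-1)$, and this cannot be avoided. Define $n^*_{\rm path}$ like $n^*$, with A2 strengthened to $B_*\le B$. Let $\Gamma(y)=1/\log\coth y$. This function is increasing, with $\Gamma(y)\sim1/\log(1/y)$ as $y\to0$ and $\Gamma(y)\sim e^{2y}/2$ as $y\to\infty$.

**Theorem 4.3.** *Let $B\ge8$, $1<\tau\le2$ and $\chi\ge\tau-1$. Put $\alpha(\varepsilon,H)=\log n^*_{\rm path}(\varepsilon,H)/(\ell\log H)$. Then*

$$\Gamma\Big(\frac{B(\tau-1)}{32}\Big)\le\liminf_{\varepsilon\to0}\liminf_{H\to\infty}\alpha\le\limsup_{\varepsilon\to0}\limsup_{H\to\infty}\alpha\le\Gamma\big(256B(\tau-1)\big).$$

**Necessity of the assumptions.** One-sided overlap is not enough. Nor can A2 be replaced by bounded marginal ratios or by a small state space.

**Proposition 4.1.** *Consider single MDPs with hidden states that satisfy A1 with $\chi=1$. As $H\to\infty$, accuracy $1/100$ requires*

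- *(a) $e^{\Omega(H)}$ episodes under A2 with $B=4$ and $\rho_t\le2$, even with two states;*
- *(b) $e^{\Omega(H)}$ episodes under A3 with $\tau=2$ and $1/3\le d_t^\pi/d_t^\mu\le3$;*
- *(c) $e^{\Omega(H/\log^2H)}$ episodes under A3 with $\tau=2$, even with four states.*

**Removing the dependence on $H$.** If the logs contain a few intensities of the new policy, however small, the complexity becomes fully polynomial and horizon-free. Cortez et al. [2022] extrapolate from such staged rollouts when outcomes are assumed to be polynomials of low degree. No assumption on the degree is needed here.

**Corollary 2.** *Assume A1–A3 and fix $x_0\in(0,1]$. Suppose that episodes can be logged under $\mu_x$ for levels $x\in[0,x_0]$ chosen in advance. For $\varepsilon\le1/2$ and every $H$, accuracy $\varepsilon$ is attainable with $O(\ell)$ levels and $\varepsilon^{-C}$ episodes, where $C=C(B,\tau,x_0)$.*

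Appendix D also treats chains with mixing time $t_0$, logged under $\mu$ alone. Under A1–A3 the exponent of $1/\varepsilon$ is then $O(\log(2+t_0))$. Under mixing and one-sided overlap alone, it is linear in $t_0$ [Hu and Wager, 2023].

### 4.1 Proof Sketch

Fix $g$ with values in $[0,1]$ and let $f(z)=d_t^zg$. The coefficient of $z^k$ in $f$ is $\mathbb E_\mu[e_{k,t}\,g(s_t)]$, and $e_{k,t}$ has variance $O(H^k)$. We want to recover $f(1)$ from the first few coefficients. There are three obstacles.

1. *No mixing.* Perturbations do not decay, and the direct bound on $|f(z)|$ at complex $z$ is exponential in $H$.
2. *No atoms.* The potential of Braverman et al. decreases when two independent copies of the chain occupy the same state. In a general state space this may never happen.
3. *A distant target.* The point $z=1$ may be far from the region where $f$ is directly controlled, and coverage is assumed only at $z=0$.

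**A two-step potential.** We track the mean absolute difference of the value function between two independent copies of the chain. By A2, a change of measure that costs a factor $B$ makes two independent states lead to the same next state. It follows that the decrease of the potential over *two* steps is at least $1/(8B)$ times the one-step spread of the value function (Lemma B.1). A relative perturbation of size $\eta$ raises the potential by $O(\eta)$ times the same spread. Hence complex perturbations of size $1/(64B)$ never accumulate (Theorem B.1).

**Transporting coverage.** An induction over time shows that $d_t^x(E)\ge d_t^\mu(E)^m$ for every set $E$ (Lemma B.2). So every $\mu_x$ has pushforward coverage, and $f$ is bounded on a neighborhood of $[0,1]$ that does not shrink with $H$.

**Continuation.** We map a disc into this neighborhood and truncate the composed series. The result is exactly (3.2), and its bias decays geometrically in $K$ (Lemma B.3).

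**The hard instance.** A signal passes through $k$ blocks of length $L$. Under $\pi$, each block multiplies it by a constant on average. Under $\mu$, the multiplier is of order $L^{-1/2}$. The signal changes $v^\pi$ by $e^{-O(k)}$, yet detecting it takes order $L^k$ episodes.

## 5 Conclusions

Under two-sided overlap, the existence of a well-covered Markov state breaks the curse of horizon even if that state is never seen. The price of not seeing it is an exponent of order $\log(1/\varepsilon)$.

Our constants are large, and the contribution is theoretical. The general bound on $B_*$ makes the exponent doubly exponential in a polynomial of $B$ and $\tau$. Theorem 4.3 shows sharpness only in terms of $B_*$, and its lower bound uses heterogeneous episodes. We do not know whether a nonlinear estimator can achieve an exponent polynomial in $B_*$ for a single MDP.

## References

- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
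- Braverman, M., Rao, A., Raz, R., and Yehudayoff, A. (2014). Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*.
- Brody, J. and Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. *FOCS*.
- Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.
- Farias, V., Li, A., Peng, T., and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
- Johari, R., Peng, T., and Xing, W. (2026). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
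- Lee, C. H., Pyne, E., and Vadhan, S. (2022). Fourier growth of regular branching programs. *RANDOM*.
- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Reingold, O., Steinke, T., and Vadhan, S. (2013). Pseudorandomness for regular branching programs via Fourier analysis. *RANDOM*.
- Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. *ICML*.
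- Uehara, M., et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*.

# Appendix

## A Standard tools

**Lemma A.1 (Le Cam).** *Let $\mathbb P_\pm$ be the laws of the data under instances with values $v_\pm$, or mixtures of such laws. If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le3/4$, then every estimator has root mean squared error at least $|v_+-v_-|/4$ on one of these instances.*

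*Proof.* We have $(\widehat v-v_+)^2+(\widehat v-v_-)^2\ge(v_+-v_-)^2/2$. Integrate this against $\mathbb P_+\wedge\mathbb P_-$, whose mass is at least $1/4$. ∎

The proof of Theorem 4.3 uses two classical theorems [Rudin, 1987, Chapters 18 and 20].

- *Mergelyan's theorem.* A function that is continuous on a compact convex subset of $\mathbb C$ and holomorphic in its interior is a uniform limit of polynomials there.
- *Gelfand's formula.* In a commutative unital Banach algebra, $\lim_k\|p^k\|^{1/k}=\max_\omega|\omega(p)|$. The maximum is over nonzero complex homomorphisms $\omega$, each of which has norm one.

## B Theoretical analysis of the damped IS estimator

### B.1 A horizon-free perturbation bound

In this subsection, $(P_t)$ is any Markov chain whose marginals $d_t$ satisfy $P_t(\cdot|s)\le Bd_{t+1}$. Let $k_t(s,s')\in[0,B]$ be a jointly measurable density of $P_t(\cdot|s)$ with respect to $d_{t+1}$. Then

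$$\int k_t(s,s')\,d_t(\mathrm ds)=1\quad\text{for $d_{t+1}$-almost every }s'.\tag{B.1}$$

We add a time $0$ with a single state and $P_0=d_1$. For bounded complex $g$, define

$$G_t(g)=\iint|g(s)-g(\tilde s)|\,d_t(\mathrm ds)\,d_t(\mathrm d\tilde s),$$

$$D_t(g)=\iiint|g(s')-g(s'')|\,P_t(\mathrm ds'|s)\,P_t(\mathrm ds''|s)\,d_t(\mathrm ds).$$

**Lemma B.1 (Two-step decrease).** *For $t\ge1$ and bounded complex $g$,*

$$G_{t+1}(g)-G_{t-1}(P_{t-1}P_tg)\ge\frac{D_t(g)}{8B}.$$

*Proof.* Since $|w|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{i\theta}w)|\,\mathrm d\theta$, it suffices to treat real $g$.

Draw $(s_{t-1},s_t,s_{t+1})$ from the chain, and draw $\tilde s\sim d_{t-1}$ independently. With $h=P_{t-1}P_tg$, put $X=h(s_{t-1})$, $\tilde X=h(\tilde s)$ and $Y=g(s_{t+1})$. Jensen's inequality gives $G_{t+1}(g)\ge\mathbb E|Y-\tilde X|$. Since $\mathbb E[Y|s_{t-1},\tilde s]=X$, we also have $G_{t-1}(h)=\mathbb E[\mathrm{sgn}(X-\tilde X)(Y-\tilde X)]$, where $\mathrm{sgn}(0)=0$. The left side of the lemma is therefore at least $\mathbb EJ$, where

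$$J=|Y-\tilde X|-\mathrm{sgn}(X-\tilde X)(Y-\tilde X)\ge0 .$$

Let $\mathbb E'$ denote expectation after reweighting by $k_{t-1}(\tilde s,s_t)$, which is a probability density by (B.1). As $J\ge0$, we have $\mathbb EJ\ge\mathbb E'J/B$.

Under $\mathbb E'$, the pair $(s_t,s_{t+1})$ keeps its law. Given $s_t$, the states $s_{t-1},\tilde s,s_{t+1}$ are independent, and the first two both have density $k_{t-1}(\cdot,s_t)$ with respect to $d_{t-1}$. Averaging $J$ over the exchange of $X$ and $\tilde X$ thus gives

$$\mathbb E'J=\mathbb E'\big[(Y-\max(X,\tilde X))_++(\min(X,\tilde X)-Y)_+\big].$$

Let $M(s_t)$ be a conditional median of $X$ given $s_t$. Conditionally on $s_t$, each of the events $\{\max(X,\tilde X)\le M\}$ and $\{\min(X,\tilde X)\ge M\}$ has probability at least $1/4$ and is independent of $Y$. Hence $\mathbb E'J\ge\frac14\mathbb E|Y-M(s_t)|$. Finally, the triangle inequality gives $D_t(g)\le2\,\mathbb E|Y-M(s_t)|$. ∎

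**Theorem B.1 (Error propagation).** *Let $\Delta_t$ be complex kernels with $\Delta_t1=0$ and $|\Delta_t|(\cdot|s)\le\eta P_t(\cdot|s)$, where $\eta\le1/(64B)$. For every $T$ and every bounded $g$,*

$$\big|d_1(P_1+\Delta_1)\cdots(P_{T-1}+\Delta_{T-1})g-d_Tg\big|\le32B\eta\,G_T(g).$$

*Proof.* Define the seminorm $\Phi_t(h)=G_t(h)+G_{t-1}(P_{t-1}h)$. By Jensen's inequality and Lemma B.1, respectively,

$$\Phi_t(h)\le2G_t(h)\le4\,d_t|h|,\qquad \Phi_t(P_th)\le\Phi_{t+1}(h)-\frac{D_t(h)}{8B}.$$

Since $\Delta_t1=0$, we can write $\Delta_th(s)=\iint(h(s')-h(s''))\,\Delta_t(\mathrm ds'|s)P_t(\mathrm ds''|s)$. It follows that $d_t|\Delta_th|\le\eta D_t(h)$.

Set $g_T=g$ and $g_t=(P_t+\Delta_t)g_{t+1}$. The three bounds give

$$\Phi_t(g_t)\le\Phi_{t+1}(g_{t+1})-\Big(\frac1{8B}-4\eta\Big)D_t(g_{t+1})\le\Phi_{t+1}(g_{t+1})-\frac{D_t(g_{t+1})}{16B}.$$

Summing over $t$, we get $\sum_{t=1}^{T-1}D_t(g_{t+1})\le16B\,\Phi_T(g)\le32B\,G_T(g)$. To finish, note that $d_1g_1-d_Tg=\sum_{t=1}^{T-1}d_t\Delta_tg_{t+1}$, whose modulus is at most $\eta\sum_tD_t(g_{t+1})$. ∎

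### B.2 Coverage of the intermediate policies

We now fix one member of the population.

**Lemma B.2.** *Assume A2 and A3, and let $m=4\tau^3B\log(2\tau^2)$. Then $d_t^xg\ge(d_t^\mu g)^m$ for all $t$, all $x\in[0,1]$ and all $g$ with values in $[0,1]$.*

*Proof.* For $p\in[0,1]$, let $\psi(p)=\max\{p/\tau,\,1-\tau(1-p)\}$. Checking the two branches gives, for $p,\eta\in[0,1]$,

$$p/\tau\le\psi(p)\le p,\qquad\psi(p)\ge p-\tau\min(p,1-p),\qquad\psi(\eta+(1-\eta)p)\ge\eta/\tau+(1-\eta)\psi(p).\tag{B.2}$$

We prove by induction on $t$ the stronger claim

$$d_t^x\,\psi(g)\ge(d_t^\mu g)^m\quad\text{for all $g$ with values in }[0,1].\tag{B.3}$$

At the added time $0$, the claim reads $\psi(p)\ge p^m$. The two sides agree at $0$ and $1$. As $p^m$ is convex, it suffices to check the corner $p=\tau/(\tau+1)$ of $\psi$. There $p^m\le e^{-m/(\tau+1)}\le1/(\tau+1)=\psi(p)$.

Assume (B.3) at time $t$, and write $P=P_t^\mu$ and $Q=P_t^x$. By A3, $P/\tau\le Q\le\tau P$. Applying this to $h$ and $1-h$ shows that $Qh\ge\psi(Ph)$ whenever $h$ takes values in $[0,1]$. Given $g$ at time $t+1$, define

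$$b=\min(g,1-g),\qquad\beta=d_{t+1}^\mu b,\qquad p=P(g+b),\qquad q=Q\psi(g).$$

The function $g+b$ takes values in $[0,1]$. By (B.2), $\psi(g)\ge(g+b)/(2\tau)$ and $\psi(g)\ge(g+b)-2\tau b$. By A2, $Qb\le\tau B\beta$. Therefore, pointwise,

$$q\ge\frac p{2\tau^2}\qquad\text{and}\qquad q\ge\psi(p)-2\tau^2B\beta.\tag{B.4}$$

If $\beta=0$, the second bound and (B.3) complete the step. Otherwise let $\eta=\min\{1,4\tau^3B\beta\}$ and write

$$p=\eta p_0+(1-\eta)p_1,\qquad p_0=\min(p/\eta,1),\qquad p_1=\frac{(p-\eta)_+}{1-\eta},$$

with $p_1=0$ if $\eta=1$. We claim that

$$q\ge\frac\eta{2\tau^2}\,\psi(p_0)+(1-\eta)\,\psi(p_1).$$

Where $p\le\eta$, we have $p_1=0$, and the claim follows from the first bound in (B.4). Where $p>\eta$, we have $p_0=1$ and $2\tau^2B\beta=\eta/(2\tau)$. The second bound in (B.4) and the last bound in (B.2) then give $q\ge\eta/(2\tau)+(1-\eta)\psi(p_1)$, which proves the claim.

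Let $\vartheta=(2\tau^2)^{-1/m}$. The induction hypothesis and convexity yield

$$d_{t+1}^x\psi(g)=d_t^xq\ge\eta(\vartheta\,d_t^\mu p_0)^m+(1-\eta)(d_t^\mu p_1)^m\ge\big(\eta\vartheta\,d_t^\mu p_0+(1-\eta)\,d_t^\mu p_1\big)^m.$$

The quantity in the last parentheses is at least $d_t^\mu p-\eta(1-\vartheta)$. Now $d_t^\mu p=d_{t+1}^\mu g+\beta$, while $\eta(1-\vartheta)\le4\tau^3B\beta\log(2\tau^2)/m=\beta$. This proves (B.3) at time $t+1$. ∎

*Proof of the bounds on $B_*$ in Theorem 4.1.* Let $k_t$ be the transition densities under $\mu$. Suppose that $d_t^xk_t(\cdot,s')\ge\delta$ for almost every $s'$. Then $d_{t+1}^x\ge\tau^{-1}d_t^xP_t^\mu\ge(\delta/\tau)\,d_{t+1}^\mu$, and so

$$P_t^x(\cdot|s)\le\tau B\,d_{t+1}^\mu\le(\tau^2B/\delta)\,d_{t+1}^x.$$

By (B.1), Lemma B.2 applied to $k_t(\cdot,s')/B$ allows $\delta=B^{1-m}$. Hence $B_*\le\tau^2B^m$.

If $B(\tau-1)\le1/128$, apply Theorem B.1 with $\Delta_t=P_t^x-P_t^\mu$, $\eta=\tau-1$ and $g=k_t(\cdot,s')$. Since $G_t(g)\le2$, this allows $\delta=1/2$. Hence $B_*\le2\tau^2B\le3B$. ∎

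### B.3 Bias and variance

Let $\kappa$ and $\Lambda$ be as in Theorem 4.1. Define

$$\varphi(u)=-\kappa^{-1}\log(1-u),\qquad u_*=1-e^{-\kappa},\qquad R=(1+u_*)/2.$$

Then $\varphi(0)=0$, $\varphi(u_*)=1$ and $R/u_*=1+1/\Lambda$. For $|u|\le R$ we have $e^{-\kappa}/2\le|1-u|\le2$ and $|\arg(1-u)|\le\pi/2$. Consequently,

$$\mathrm{dist}(\varphi(u),[0,1])\le\kappa^{-1}\sqrt{(\log2)^2+\pi^2/4}\le2/\kappa.\tag{B.5}$$

**Lemma B.3 (Bias).** *Let $g$ take values in $[0,1]$. Then $|d_t^{\varphi(u)}g-\frac12|\le1$ for $|u|\le R$, and*

$$\big|\mathbb E_\mu[W_t\,g(s_t)]-d_t^\pi g\big|\le\Lambda(1+1/\Lambda)^{-K}.$$

*Proof.* Put $f(z)=d_t^zg$. For $z=\varphi(u)$, use (B.5) to choose $x\in[0,1]$ with $|z-x|\le2/\kappa$. Assumption A3 gives

$$|P_j^\pi-P_j^\mu|\le(\tau-1)\,(P_j^\pi\wedge P_j^\mu)\le(\tau-1)P_j^x.$$

So Theorem B.1 applies to the chain $(P_j^x)$, with constant $B_*$, perturbation $\Delta_j=(z-x)(P_j^\pi-P_j^\mu)$ and $\eta=1/(64B_*)$. Since $G_t(g)\le1$, it gives $|f(z)-f(x)|\le1/2$. As $f(x)\in[0,1]$, the first claim follows.

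For every bounded $h$ we have $\mathbb E_\mu[(1+z\xi_j)h(s_{j+1})\,|\,s_j]=P_j^zh(s_j)$. By the Markov property,

$$f(z)=\mathbb E_\mu\Big[\prod_{j<t}(1+z\xi_j)\,g(s_t)\Big]=\sum_kf_kz^k,\qquad f_k=\mathbb E_\mu[e_{k,t}\,g(s_t)].$$

Expand $f(\varphi(u))=\sum_jb_ju^j$. The first claim and Cauchy's estimate give $|b_j|\le R^{-j}$ for $j\ge1$.

The generating function of $U_1+\dots+U_k$ is $w\mapsto\varphi(u_*w)^k$, so $c_k$ is the sum of its coefficients of degree at most $K$. Therefore

$$\sum_{j\le K}b_ju_*^j=\sum_{k\le K}c_kf_k=\mathbb E_\mu[W_t\,g(s_t)].$$

The full series at $u_*$ sums to $f(1)=d_t^\pi g$. Its tail is at most $\sum_{j>K}(u_*/R)^j=\Lambda(1+1/\Lambda)^{-K}$. ∎

**Lemma B.4 (Second moment).** $\mathbb E_\mu W_t^2\le(K+1)(e+eH\chi^2/K)^K$.

*Proof.* Given the history up to $s_t$, the variable $\xi_t$ has mean zero and second moment at most $\chi^2$. By (3.1),

$$\mathbb Ee_{k,t+1}^2\le\mathbb Ee_{k,t}^2+\chi^2\,\mathbb Ee_{k-1,t}^2,$$

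and so $\mathbb Ee_{k,t}^2\le\binom{t-1}k\chi^{2k}$. Since $c_k\in[0,1]$, for any $\vartheta\in(0,1]$ the Cauchy–Schwarz inequality gives

$$\mathbb EW_t^2\le(K+1)\sum_{k\le K}\binom Hk\chi^{2k}\le(K+1)\,\vartheta^{-K}e^{\vartheta H\chi^2}.$$

Take $\vartheta=K/(K+H\chi^2)$. ∎

*Proof of Theorem 4.1.* Condition on a member of the population, and let $r_t^\pi(s)=\mathbb E_\mu[\rho_tr_t\,|\,s_t=s]\in[0,1]$. Then $\mathbb E_\mu[W_t\rho_tr_t]=\mathbb E_\mu[W_t\,r_t^\pi(s_t)]$. By Lemma B.3, this is within $\Lambda(1+1/\Lambda)^{-K}$ of $\mathbb E_\pi r_t$. Also $\mathbb E_\mu(W_t\rho_tr_t)^2\le(1+\chi^2)\,\mathbb E_\mu W_t^2$, which Lemma B.4 bounds.

Both bounds are preserved by averaging over $t$ and over the population. The episodes are independent, so the mean squared error is at most the squared bias plus $1/n$ times this second moment. ∎

*Proof of Corollary 1.* Take $\kappa=128\tau^2B^m(\tau-1)$ and $K=\lceil C_1\ell\rceil$, where $C_1=C_1(B,\tau)\ge1$ is large enough that the bias is at most $\varepsilon/2$. The variance term is at most $\varepsilon^2/2$ once $\log n\ge C_2\ell+K\log(1+H\chi^2/\ell)$, for a suitable $C_2=C_2(B,\tau,\chi)$. The right side is $O(\ell\log(2+H/\ell))$. ∎

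## C Lower bounds

### C.1 Instances on a cycle

Throughout this appendix the actions are $\pm1$. The policies ignore the state: $\mu(a)=1/2$ and $\pi(a)=(1+\gamma a)/2$. Thus $\rho_t=1+\gamma a_t$, so A1 and A3 hold when $0<\gamma\le\min\{\chi,1-1/\tau\}$.

Let the states form the cycle $\mathbb Z_S$ with $S\ge4$, and put $\theta=2\pi/S$. For complex $c$ with $|c|\le1$, define the law

$$\nu_c(s)=\frac1S\Big(1+\frac12\mathrm{Re}(ce^{-i\theta s})\Big).$$

The shift $s\mapsto s+j$ multiplies $c$ by $e^{i\theta j}$, the reflection $s\mapsto-s$ conjugates $c$, and mixing averages $c$. Our MDPs start from some $\nu_c$ and use only random shifts and reflections, chosen independently of the state. Under every $\mu_x$, each state therefore has probability at least $1/(2S)$, and so $B_*\le2S$.

Let $H_0=\lfloor H/2\rfloor$. Rewards are zero for $t\le H_0$. For $t>H_0$, the state is frozen and $r_t=(1+\cos\theta s_t)/2$.

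**Lemma C.1.** *Consider two such instances in which, given $a=(a_1,\dots,a_{H_0})$, the frozen state has law $\nu_{F(a)}$ and $\nu_{-F(a)}$ respectively, where $F$ is real. Their values differ by at least $|\mathbb E_\pi F|/8$. If $n\,\mathbb E_\mu F^2\le1/2$, their data laws are within total variation distance $1/2$. In that case no estimator has accuracy better than $|\mathbb E_\pi F|/32$.*

*Proof.* The mean reward under $\nu_{\pm F}$ is $\frac12\pm\frac F8$, and it is collected on at least half of the steps. This gives the gap in value.

Given the actions, the rewards are functions of the frozen state, and

$$\mathrm{KL}(\nu_F\|\nu_{-F})\le\sum_s\frac{(\nu_F(s)-\nu_{-F}(s))^2}{\nu_{-F}(s)}\le\frac{2F^2}S\sum_s\cos^2\theta s=F^2.$$

The divergence between the data laws is thus at most $n\,\mathbb E_\mu F^2$. Apply Pinsker's inequality and Lemma A.1. ∎

### C.2 Proof of Theorem 4.2

All the upper bounds follow from Corollary 1. For the lower bounds, take $S=4$ and $\gamma=\min\{\chi,1-1/\tau\}$.

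**One block.** A block has $L$ steps. In each step the state moves to $s+a_t$ with probability $1/(L+1)$, and otherwise stays put. This multiplies $c$ by $\frac L{L+1}(1+ia_t/L)$. As part of the last transition of the block, we also shift by $-1$ and then reflect with probability $1/2$. This sends $c$ to $\mathrm{Re}(-ic)=\mathrm{Im}\,c$. A block therefore multiplies a real $c$ by

$$Y=\Big(\frac L{L+1}\Big)^L\,\mathrm{Im}\prod_{t\in\text{block}}\Big(1+\frac{ia_t}L\Big).$$

The prefactor lies in $[1/e,1/2]$. Under $\pi$, the product has mean $(1+i\gamma/L)^L$. This number has modulus at least one and argument $L\arctan(\gamma/L)\in[3\gamma/4,1]$, so its imaginary part is at least $\gamma/2$. Under $\mu$, the monomials in the actions are orthonormal. Hence

$$\mathbb E_\pi Y\ge\frac\gamma6,\qquad\mathbb E_\mu Y^2\le\frac14\sum_{j\text{ odd}}\binom LjL^{-2j}\le\frac14\sinh\frac1L\le\frac1L.$$

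**Four hidden states.** Start from $\nu_1$ or $\nu_{-1}$, run $k$ blocks of length $L=\lfloor H_0/k\rfloor$, and then freeze the state. Lemma C.1 applies with $F=Y_1\cdots Y_k$, a product of independent factors. We conclude that

$$n^*(\varepsilon,H)>L^k/2\qquad\text{whenever}\quad\varepsilon<(\gamma/6)^k/32.$$

Choose $k=\lfloor\ell/(2\log(6/\gamma))\rfloor$, so that $(\gamma/6)^k\ge\sqrt\varepsilon$. For small $\varepsilon$, the condition above holds and $c'\ell\le k\le\ell/3$ for some $c'>0$.

If $H\ge4\ell$, then $L\ge H/\ell\ge\sqrt{2+H/\ell}$, and the lower bound follows. If $H<4\ell$, we instead start from $\nu_{\pm33\varepsilon}$ and keep the state frozen throughout. Lemma C.1 gives $n^*\ge(33\varepsilon)^{-2}/2$, which suffices because $\log(2+H/\ell)\le\log6$.

**Observed states.** We hide the four states behind random labels, a device also used by Sekhari et al. [2021]. For each $t$, let $\sigma_t:\{1,\dots,4N\}\to\mathbb Z_4$ be a map whose four fibers have size $N$. Replace $s_t$ by a label $o_t$ drawn uniformly from $\sigma_t^{-1}(s_t)$. For fixed maps, this is a single MDP with observed state $o_t$. It has the same value and the same constants in A1–A3.

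Now draw the maps independently and uniformly, once for all $n$ episodes. Condition on the hidden states, actions and rewards. With probability at least $1-Hn^2/N$, no two episodes share a label at any step. On this event, permutation symmetry makes the labels at each step a uniform tuple of distinct elements, independently across steps. This law depends neither on the conditioning nor on the instance.

Revealing the labels thus increases the total variation distance by at most $2Hn^2/N$. For $N=8Hn^2$ the distance is at most $3/4$, and Lemma A.1 gives the same lower bound. ∎

### C.3 Proof of Theorem 4.3

**Upper bound.** Take $\kappa=128B(\tau-1)$. Theorem 4.1 gives $n^*_{\rm path}\le C_\varepsilon H^K$ with $K=\lceil\log(2\Lambda/\varepsilon)/\log(1+1/\Lambda)\rceil$, where $C_\varepsilon$ does not depend on $H$. Since $e^{4\kappa}-1\ge4(e^\kappa-1)$, we have $1+1/\Lambda\ge\coth2\kappa$. The bound follows.

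**A polynomial with a zero of high order.** For the lower bound, take $S=\lfloor B/2\rfloor$ and $\gamma=1-1/\tau$. Define

$$\zeta_\pm(z)=\cos\theta\pm iz\sin\theta,\qquad\Omega=\{z:|\zeta_+(z)|\le1,\ |\zeta_-(z)|\le1\}.$$

The set $\Omega$ is an intersection of two discs. Expanding the squares shows that $z\in\Omega$ exactly when $2|\mathrm{Im}\,z|\cos\theta\le(1-|z|^2)\sin\theta$. For $z\ne\pm1$, this says that $|\arg\frac{1+z}{1-z}|\le\theta$. Hence

$$\Psi(z)=\tanh\Big(\frac S8\log\frac{1+z}{1-z}\Big)$$

is holomorphic inside $\Omega$, extends continuously to $\Omega$, and has modulus at most one there. Moreover, $\Psi(0)=0$ and

$$\Psi(\gamma)=\tanh\Big(\frac S8\log(2\tau-1)\Big)\ge\tanh\frac{B(\tau-1)}{32}.$$

Fix $0<\varrho<\Psi(\gamma)$. By Mergelyan's theorem, there is a polynomial $p$ with real coefficients such that $p(0)=0$, $\max_\Omega|p|<1$ and $p(\gamma)>\varrho$. To obtain it, approximate $(1-\delta)\Psi$ within $\delta/3$ for small $\delta$, subtract the constant term, and take real parts of the coefficients. The last step is allowed because $\Omega$ and $\Psi$ are symmetric under conjugation.

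For a complex polynomial $q$, let $\|q\|$ be the infimum of $\sum|w_{jl}|$ over finite representations $q=\sum_{j,l\ge0}w_{jl}\zeta_+^j\zeta_-^l$. Such representations exist because $z=(\zeta_+-\zeta_-)/(2i\sin\theta)$. This defines a submultiplicative norm that dominates $\max_\Omega|q|$.

A nonzero complex homomorphism of the completion acts on polynomials by evaluation at a point. That point lies in $\Omega$, since $\|\zeta_\pm\|\le1$. Gelfand's formula therefore gives $\lim_k\|p^k\|^{1/k}<1$. So for every large $k$ there is a finite representation

$$p^k=\sum_{j,l}w_{jl}\,\zeta_+^j\zeta_-^l,\qquad\sum_{j,l}|w_{jl}|\le1.$$

**Two populations.** Fix such a $k$ and let $H$ be large. With probability $|w_{jl}|$, an episode starts from $\nu_{\pm w_{jl}/|w_{jl}|}$ and draws uniformly two disjoint sets $I,I'\subset\{1,\dots,H_0\}$ of sizes $j$ and $l$. Its state moves by $a_t$ when $t\in I$, moves by $-a_t$ when $t\in I'$, and otherwise stays put. With the remaining probability, the state is uniform and frozen. Every member of the population has $B_*\le2S\le B$.

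Given the actions, the frozen state has law $\nu_{\pm F(a)}$, where

$$F(a)=\sum_{j,l}w_{jl}\;\mathbb E_{I,I'}\prod_{t\in I}e^{i\theta a_t}\prod_{t\in I'}e^{-i\theta a_t}.$$

The function $F$ is symmetric on $\{\pm1\}^{H_0}$, so it is a linear combination of the elementary symmetric polynomials $e_j(a)$. When the actions are independent with mean $z\in[-1,1]$, its mean is $p(z)^k$. Write $p(z)^k=\sum_{j\ge k}b_jz^j$, a finite sum that does not depend on $H$. Comparing coefficients gives

$$F=\sum_{j\ge k}b_j\binom{H_0}j^{-1}e_j(a).$$

Thus $F$ is real, $\mathbb E_\pi F>\varrho^k$, and $\mathbb E_\mu F^2=\sum_{j\ge k}b_j^2\binom{H_0}j^{-1}=O(H^{-k})$.

By Lemma C.1, $\liminf_H\log n^*_{\rm path}/\log H\ge k$ whenever $\varepsilon\le\varrho^k/32$. Take the largest such $k$, let $\varepsilon\to0$, and then let $\varrho\uparrow\Psi(\gamma)$. ∎

### C.4 Proof of Proposition 4.1

In each case we give two MDPs and apply Lemma A.1. We use that the total variation distance for $n$ episodes is at most $n$ times the distance for one. Rewards are zero until the state is frozen.

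(a) Take $\gamma=1$ and $s_1\sim\mathrm{Bernoulli}(\frac12\pm\frac14)$. For $H_0$ steps, action $+1$ keeps the state and action $-1$ resamples it uniformly. The state is then frozen and paid as the reward. Each state always has probability at least $1/4$, and the values differ by at least $1/4$. An episode distinguishes the MDPs only if its first $H_0$ actions are all $+1$, which has probability $2^{-H_0}$.

(b) Take $\gamma=1/2$ and $q=\lfloor H/16\rfloor$. On $\mathbb Z_{16q}$, start from the density $1\pm\frac12(\mathbf 1_{[0,2q)}-\mathbf 1_{[-2q,0)})$ with respect to the uniform law. Move by $a_t$ for $8q$ steps, then freeze the state and pay $\mathbf 1\{s\in[4q,6q)\}$. All marginal densities lie in $[1/2,3/2]$.

Let $Z=\sum_{t\le8q}a_t$. Given actions with $|Z|\le2q$, the rewards have the same law in both MDPs. Hoeffding's inequality gives $\mathbb P_\mu(|Z|>2q)\le2e^{-q/4}$. Under $\pi$, $Z/q\to4$ in probability, so the gap in value tends to $1/16$.

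(c) We use an amplifier of the kind familiar from the coin problem [Brody and Verbin, 2010]. Take $\gamma=1/2$, and let $j$ be the least integer with $(3/2)^j\ge4\log H$. A *trial* consists of $j$ steps and succeeds if all its actions are $+1$. A *round* consists of $2^{j-1}$ trials and is passed if some trial succeeds. Rounds have length $O(\log^2H)$, and we fit as many as possible into $H_0$ steps.

Four states suffice to check that all rounds are passed: an earlier round has failed, the current round is already passed, the current trial is intact, or the current trial is spoiled. After step $H_0$, one MDP pays $1$ at each step if all rounds were passed, and the other always pays $0$.

Under $\pi$, a round fails with probability at most $\exp(-(3/2)^j/2)\le H^{-2}$, so the gap in value tends to $1/2$. Under $\mu$, a round is passed with probability at most $1/2$. An episode therefore distinguishes the MDPs with probability $e^{-\Omega(H/\log^2H)}$. ∎

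## D Application to Staged Rollouts and Mixing Chains

*Proof of Corollary 2.* Take $\kappa=\max\{2,\,128\tau^2B^m(\tau-1)\}$, and let $r_t^\mu(s)=\mathbb E_\mu[r_t|s_t=s]$. Let $V(z)$ be the population average of

$$\frac1H\sum_t\big[(1-z)\,d_t^zr_t^\mu+z\,d_t^zr_t^\pi\big].$$

For $x\in[0,1]$, $V(x)$ is the value of $\mu_x$. Put $h(u)=V(\varphi(u))-\frac12$. For $|u|\le R$, (B.5) gives $|\varphi(u)|+|1-\varphi(u)|\le3$, so Lemma B.3 gives $|h(u)|\le3$.

Let $\bar u=1-e^{-\kappa x_0}$, and take the nodes $u_j=j\bar u/K$ for $0\le j\le K$. They correspond to levels $\varphi(u_j)\in[0,x_0]$. Let $q$ be the polynomial of degree at most $K$ that interpolates $h$ at the nodes. By the residue theorem,

$$h(u_*)-q(u_*)=\frac1{2\pi i}\oint_{|u|=R}\frac{h(u)}{u-u_*}\prod_{j=0}^K\frac{u_*-u_j}{u-u_j}\,\mathrm du .$$

Each factor in the product has modulus at most $u_*/R$. The interpolation error is therefore at most $3\Lambda(1+1/\Lambda)^{-K}$.

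The value $q(u_*)$ is a linear combination of the values $h(u_j)$. The absolute values of its Lagrange coefficients sum to at most

$$\sum_{j=0}^K\frac{(K/\bar u)^K}{j!\,(K-j)!}\le(2e/\bar u)^K.$$

Estimate each $h(u_j)$ from the average reward of $n'$ episodes. The resulting estimate of $v^\pi=h(u_*)+\frac12$ has variance at most $(2e/\bar u)^{2K}/n'$. Taking $K=O(\ell)$ and $n'=\varepsilon^{-O(1)}$ completes the proof. ∎

**Corollary 3.** *Assume A1–A3, and suppose that every $P_t^\pi$ contracts total variation distance by a factor $e^{-1/t_0}$. For $\varepsilon\le1/2$ and every $H$, accuracy $\varepsilon$ is attainable from $\varepsilon^{-C\log(2+t_0)}$ episodes logged under $\mu$, where $C=C(B,\tau,\chi)$.*

*Proof.* Let $L=\lceil t_0\log(2/\varepsilon)\rceil$, and form $W_t$ from the ratios at steps $t'=\max(1,t-L),\dots,t-1$ only. This is the DIS weight for the MDP that starts at step $t'$ from $d_{t'}^\mu$, and that MDP satisfies A1–A3. By contraction, its mean reward at step $t$ under $\pi$ is within $\varepsilon/2$ of $\mathbb E_\pi r_t$.

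Lemmas B.3 and B.4 now apply with $L$ in place of $H$. The calculation in the proof of Corollary 1 shows that $\log n=O(\ell\log(2+L/\ell))=O(\ell\log(2+t_0))$ suffices. ∎
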